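# Network-Independent Gains for an Optimal Coordinator on Weight-Unbalanced Digraphs: A Superexponential Lower Bound and an Exact Threshold for Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal output consensus controller of Zhang, Liu and Ji contains a distributed coordinator with a coupling gain $\beta_1$ and an integral gain $\beta_2$, both chosen from global network data. This paper studies how far that dependence can be removed on fixed, strongly connected digraphs. The costs are scalar and 1-strongly convex, with $\iota$-Lipschitz gradients. On unweighted digraphs, every $\beta_2$ admits a single $\beta_1$ that stabilizes the coordinator on all networks of all sizes. However, for fixed $\iota$ and large $\beta_2$, the smallest such $\beta_1\ge1$ is $\exp(\Theta(\beta_2\log\beta_2))$, whereas a polynomial gain suffices on balanced unweighted digraphs. With arbitrary weights and quadratic costs, the coordinator converges on every network if and only if
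$$\beta_2<7\,\frac{1+\sin(\pi/7)}{1-\sin(\pi/7)}=17.7299\ldots,$$
whatever the value of $\beta_1>0$. The first network to fail is the directed seven-cycle. For general costs, global convergence on every network and for every $\beta_1>0$ is proved when $\beta_2\le1$.

## I. Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging information with neighbors. When the agents are physical systems whose outputs must reach the minimizer, the task is called optimal output consensus (OOC). A common design has two layers: a coordinator computes the minimizer, and a local controller makes each plant follow it.

Kia, Cortés and Martínez [2] introduced a proportional-integral algorithm that can serve as the coordinator on balanced digraphs. Zhu et al. [3] extended it to unbalanced digraphs by dividing each gradient by an estimate of the corresponding entry of the left null vector of the Laplacian. Zhang, Liu and Ji [1] used this coordinator to solve the OOC problem for uncertain second-order nonlinear agents. Their lower layer needs no bound on the uncertainty. Their upper layer, in contrast, needs gains that grow with the size and the imbalance of the network.

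Little is known about whether this growth is necessary. All positive gains work on undirected graphs [2, Theorem 6], and the same was observed in simulations on balanced digraphs [2, Remark 2]. Li, Chesi and Hong [4] showed by a numerical example that the observation does not hold in general, and gave a degree-dependent sufficient condition for balanced digraphs. Adaptive gains for unbalanced digraphs were proposed in [5]. For identical second-order consensus agents, fixed gains can fail on large directed rings [6], and size-independent conditions are known for certain ring families [7]. These last two analyses use Laplacian eigenvalues. They do not apply to the coordinator of [1], in which imbalance gives the nodes different dynamics even when all costs are equal.

This paper gives upper and lower bounds on the gains that work independently of the network. With the strong convexity constant normalized to one, the contributions are as follows.

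1) We prove a global convergence condition that involves no Lipschitz constant. It holds on every strongly connected digraph, for every $\beta_1>0$, when $\beta_2\le1$. Thus the large gains of [1] are not needed.

2) We quantify the cost of a large integral gain on unweighted digraphs. A coupling gain independent of the network always exists. For large $\beta_2$, however, every $\beta_1$ between $1$ and $\beta_2^{\beta_2/20}$ makes the optimal equilibrium unstable on some network. This is caused by imbalance, since a polynomial gain suffices on balanced networks.

3) For quadratic costs, we find the exact range of gains that work on all weighted digraphs. The supremum of $\beta_2$ is $17.7299\ldots$, and the seven-cycle is the only extremal topology. The calculation on that cycle is elementary. The substance of the result is that no network of any size or imbalance fails earlier.

Several classical ideas are used. The convex hull of the entries of an eigenvector goes back to Dmitriev and Dynkin [8]. The auxiliary filter in Appendix A is a time-domain form of a Zames–Falb multiplier [9]. The path estimate in Appendix B is in the spirit of [10], and factorially small stationary probabilities on unweighted digraphs were studied in [11].

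Section II collects background, and Section III states the problem. Section IV presents the results, Section V gives two examples, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $\mathbf 1$ is the all-ones vector, $\mathrm j=\sqrt{-1}$, and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, $x^*$ is the conjugate transpose, and $Q\succ0$ means that $Q$ is positive definite.

## II. Preliminaries

### A. Graph Theory

A digraph on $N\ge2$ nodes is given by weights $a_{ik}\ge0$ with $a_{ii}=0$. We say that $i$ *reads* $k$ if $a_{ik}>0$. Put $d_i=\sum_ka_{ik}$ and $(\mathcal Lx)_i=\sum_ka_{ik}(x_i-x_k)$. The digraph is *unweighted* if all $a_{ik}\in\{0,1\}$, and *balanced* if $\mathbf 1^{\mathrm T}\mathcal L=0$.

**Lemma 1** (see [1, Lemma 1]). *A strongly connected digraph has a unique positive vector $\varrho$ with $\varrho^{\mathrm T}\mathcal L=0$ and $\sum_i\varrho_i=1$. With $R=\operatorname{diag}(\varrho_i)$, the matrix $\bar{\mathcal L}=(R\mathcal L+\mathcal L^{\mathrm T}R)/2$ is positive semidefinite, and its second smallest eigenvalue $\lambda_2$ is positive. The matrix $\exp(-\mathcal Lt)$ has positive diagonal and converges exponentially to $\mathbf 1\varrho^{\mathrm T}$.*

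The relation $\varrho^{\mathrm T}\mathcal L=0$ gives
$$\varrho_kd_k=\sum_i\varrho_ia_{ik},\qquad \mathcal E(x):=\operatorname{Re}x^*R\mathcal Lx=\frac12\sum_{i,k}\varrho_ia_{ik}|x_i-x_k|^2. \tag{1}$$

### B. Perturbed Linear Systems

**Lemma 2** (Levinson [12, Ch. 3, Theorem 8.1]). *Let a constant matrix $A$ have distinct eigenvalues $s_k$ with eigenvectors $v_k$. If $E$ is continuous and $\int_0^\infty\|E(t)\|dt<\infty$, then $\dot X=(A+E(t))X$ has a basis of solutions $e^{s_kt}(v_k+o(1))$.*

## III. Problem Formulation

Agent $i$ has a cost $c_i:\mathbb R\to\mathbb R$, and $y^\star$ minimizes $\sum_ic_i$. The coordinator of [1] is
$$\begin{aligned}
\dot y_i^r&=-\nabla c_i(y_i^r)/\xi_i^i-\beta_1(\mathcal Ly^r)_i-\beta_2z_i,\\
\dot z_i&=\beta_1(\mathcal Ly^r)_i,\qquad z_i(0)=0,\\
\dot\xi_i&=-\textstyle\sum_ka_{ik}(\xi_i-\xi_k).
\end{aligned}\tag{2}$$
Here $\beta_1,\beta_2>0$, $\xi_i(0)$ is the $i$th unit vector of $\mathbb R^N$, and $\xi_i^i$ is the $i$th entry of $\xi_i$.

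**Assumption 1.** Each $c_i$ is 1-strongly convex and has an $\iota$-Lipschitz gradient.

**Assumption 2.** The digraph is fixed and strongly connected.

Define $x_i=y_i^r-y^\star$, $m_i=-\varrho_iz_i-\nabla c_i(y^\star)/\beta_2$, $g_i(x_i)=\nabla c_i(y^\star+x_i)-\nabla c_i(y^\star)$, and $W=\beta_1R\mathcal L$. Then (2) becomes
$$R\dot x=-g(x)-Wx+\beta_2m+\Delta,\qquad \dot m=-Wx,\qquad \mathbf 1^{\mathrm T}m=0, \tag{3}$$
where $\Delta_i=(1-\varrho_i/\xi_i^i)\nabla c_i(y_i^r)$. By Lemma 1, $\|\Delta\|\le Ce^{-at}(1+\|x\|)$ for some $C,a>0$.

The *limit system* is (3) with $\Delta=0$, on the subspace $\mathbf 1^{\mathrm T}m=0$. The gains are *admissible* for a given digraph and given costs if the origin of the limit system is globally exponentially stable. This is the property established in [1, Appendix A], under the conditions
$$\delta>\iota^2/8,\qquad \beta_2\min_i\varrho_i>2\delta,\qquad \beta_1\lambda_2>\beta_2^2/\delta \tag{4}$$
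for some $\delta$. These force $\beta_2>N\iota^2/4$, so no fixed gains satisfy them on all networks.

**Problem 1.** Determine which gains are admissible independently of the network.

**Lemma 3.** *Under Assumptions 1 and 2, if the gains are admissible, then $y_i^r-y^\star$ and $\dot y_i^r$ tend to zero exponentially along (2), for every $y^r(0)$.*

*Proof.* Let $X=(x,m)$, and choose $T$ such that the limit system at least halves $\|X\|$ in time $T$. Its vector field is globally Lipschitz, so Gronwall's inequality gives
$$\|X(t+T)\|\le(\tfrac12+C'e^{-at})\|X(t)\|+C'e^{-at}$$
along (3). Hence $X$ decays exponentially, and by (3) so does $\dot x$. ∎

**Remark 1.** In the Lyapunov inequality for the tracking layer [1, Section IV-B], the coordinator contributes only multiples of $x_i^2$ and $(\dot y_i^r)^2$. Lemma 3 makes these bounded and integrable. Under the remaining assumptions of [1], any admissible gains can therefore replace (4) in the OOC controller.

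**Remark 2.** For $\varpi$-strongly convex costs, rescaling time reduces the problem to Assumption 1. All results then hold with $\beta_1/\varpi$, $\beta_2/\varpi$ and $\iota/\varpi$ in place of $\beta_1$, $\beta_2$ and $\iota$.

## IV. Main Results

We first give sufficient conditions for general costs. We then treat large gains on unweighted digraphs, and finally the exact threshold for quadratic costs. Throughout, $M=\max\{\iota,\beta_2\}$.

### A. Sufficient Gain Conditions

**Theorem 1.** *Under Assumptions 1 and 2, the gains are admissible if either*
$$I+\beta_1\bar{\mathcal L}-\beta_2R\succ0 \tag{5}$$
*or*
$$\beta_1\lambda_2\ge2M^2. \tag{6}$$
*In particular, all gains with $\beta_2\le1$ are admissible on every strongly connected digraph.*

*Proof.* See Appendix A. The last claim follows from (5), since $\varrho_i<1$. ∎

### B. A Superexponential Lower Bound

Suppose that the costs are quadratic, so that $g_i(x_i)=h_ix_i$ with $h_i\ge1$. Zero is never an eigenvalue of the limit system. Indeed, $Wx=0$ makes $x$ a multiple of $\mathbf 1$, and then $\beta_2m_i=h_ix_i$ and $\mathbf 1^{\mathrm T}m=0$ give $x=m=0$. Eliminating $m$ shows that $s\notin\{0,-\beta_2\}$ is an eigenvalue exactly when some $x\in\mathbb C^N\setminus\{0\}$ satisfies
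$$\zeta_ix_i=\beta_1\varrho_i\sum_ka_{ik}(x_k-x_i)\quad\text{for all }i,\qquad \zeta_i=\frac{s(\varrho_is+h_i)}{s+\beta_2}. \tag{7}$$

Put
$$\varsigma=e^{2\pi\mathrm j/7},\qquad \varphi=\frac{5\pi}{28},\qquad \beta^\star=7\cot^2\varphi=7\,\frac{1+\sin(\pi/7)}{1-\sin(\pi/7)}.$$
Consider the seven-cycle in which node $i$ reads node $i+1$ with weight $a$, and let all $h_i=1$. For $x_i=\varsigma^i$, equation (7) becomes
$$s(s+7)+b(s+\beta_2)=0,\qquad b=\beta_1a(1-\varsigma)=2\beta_1a\sin(\pi/7)\,e^{-2\mathrm j\varphi}. \tag{8}$$

**Lemma 4.** *If $|b|=7$ and $\beta_2\ge7$, the roots of (8) are*
$$s_\pm=7e^{-\mathrm j\varphi}\sigma_\pm,\qquad \sigma_\pm=-\cos\varphi\pm\mathrm j\sqrt{\beta_2/7-\cos^2\varphi}.$$
*Moreover, $\operatorname{Re}s_-<0$, and $\operatorname{Re}s_+$ has the sign of $\beta_2-\beta^\star$.*

*Proof.* Substituting $s=7e^{-\mathrm j\varphi}\sigma$ gives $\sigma^2+2\sigma\cos\varphi+\beta_2/7=0$. Hence $\operatorname{Re}s_\pm/7=-\cos^2\varphi\pm\sin\varphi\sqrt{\beta_2/7-\cos^2\varphi}$. ∎

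On the unweighted seven-cycle, a gain $\beta_1$ polynomial in $\beta_2$ removes this instability, by (6). An unbalanced network can defeat a much larger gain, because unit-weight edges can imitate an extremely weak link.

**Theorem 2.** *Consider unweighted digraphs under Assumptions 1 and 2, and let $n=\lfloor3\beta_2\rfloor+2$.*

*i) If $\beta_1\ge4M^2n^{n+2}$, the gains are admissible on every such digraph, of any size.*

*ii) If $\beta_1\ge4M^2\beta_2^3$, they are admissible on every such digraph that is balanced.*

*iii) There is an absolute constant $B_0$ with the following property. If $\beta_2\ge B_0$ and*
$$1\le\beta_1\le\beta_2^{\,\beta_2/20},$$
*then on some such digraph with at most $\beta_2$ nodes, with all $c_i(y)=y^2/2$, the limit system has an eigenvalue with positive real part.*

*Proof.* See Appendix B. ∎

**Remark 3.** Fix $\iota$ and let $\beta_2\to\infty$. By i) and iii), the infimum of the values $\beta_1\ge1$ that are admissible for all unweighted digraphs and all costs under Assumptions 1 and 2 is $\exp(\Theta(\beta_2\log\beta_2))$. Part iii) asserts instability of the equilibrium. It does not identify the initial states of (2) that excite the unstable mode.

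### C. The Exact Threshold for Quadratic Costs

With arbitrary weights, $\beta_1$ can be absorbed into the Laplacian in the limit system. Problem 1 then concerns $\beta_2$ alone.

**Theorem 3.** *Fix any $\beta_1>0$, and consider quadratic costs with $c_i''=h_i\ge1$.*

*i) If $\beta_2<\beta^\star$, the gains are admissible on every strongly connected weighted digraph.*

*ii) If $\beta_2=\beta^\star$, they can fail to be admissible on such a digraph only if it is a directed seven-cycle with equal weights and all $h_i=1$.*

*iii) If $\beta_2\ge\beta^\star$, take the seven-cycle with weight $a=7/(2\beta_1\sin(\pi/7))$ and $c_i(y)=y^2/2$. Then $y^r$ in (2) fails to converge to the optimum whenever $\sum_i\varsigma^{-i}y_i^r(0)\ne0$.*

*Proof.* See Appendix C. ∎

**Remark 4.** By linearization, $\beta_2<\beta^\star$ also gives local exponential stability of the limit system for all $C^2$ costs satisfying Assumption 1. For global stability with nonquadratic costs, Theorems 1 and 3 only place the threshold in $[1,\beta^\star]$.

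## V. Illustrative Examples

### A. Example 1

Take the five-agent network of [1, Section V] with unit weights. Equation (1) gives $\varrho=(2,4,3,1,1)^{\mathrm T}/11$. The costs $0.1(y-i)^2$ have $\varpi=\iota=0.2$. After the rescaling in Remark 2, condition (4) requires $\beta_2>0.55$ and a sufficiently large $\beta_1$.

Theorem 1 covers every $\beta_2<0.55$ and every $\beta_1>0$ on this network, for arbitrary 0.2-strongly convex costs with Lipschitz gradients. For quadratic costs of curvature 0.2, Theorem 3 covers every $\beta_2\le3.54$ and every $\beta_1>0$, on this or any other strongly connected network.

### B. Example 2

Take the unweighted seven-cycle with $c_i(y)=y^2/2$, $\beta_1=7/(2\sin(\pi/7))\approx8.07$, and $\beta_2=20$. Lemma 4 gives $s_+\approx0.43+11.82\,\mathrm j$. By Theorem 3, the coordinator fails from $y^r(0)=(1,0,\ldots,0)^{\mathrm T}$, although all agents have the same cost. Lowering $\beta_2$ to 17 restores convergence.

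## VI. Conclusion

The gains of the coordinator in [1] can be chosen without knowledge of the network. An integral gain of at most one suffices for all costs under Assumption 1, and the exact limit for quadratic costs is $\beta^\star$. On unweighted digraphs, compensating a large integral gain by strong coupling requires $\beta_1=\exp(\Theta(\beta_2\log\beta_2))$.

These limits concern the coordinator (2), not all distributed algorithms. The global threshold for nonquadratic costs and the constant in the exponent remain undetermined.

## Appendix A: Proof of Theorem 1

Write $\beta=\beta_2$ and $\bar W=\beta_1\bar{\mathcal L}$. Along the limit system,
$$\tfrac{d}{dt}(m-Rx)=g(x)-\beta m. \tag{9}$$

**Step 1. Condition (5).** Choose $\theta\in(0,1)$ such that $Q=\theta I-\beta R+\bar W\succ0$. The functions $\phi_i(t)=g_i(t)-\theta t$ vanish at zero and have difference quotients in $[1-\theta,\iota]$. Along a solution, define
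$$\dot w=\beta(x-w),\quad w(0)=0,\qquad \mu=\beta(m-Rx)-(\theta I-\beta R)w,\qquad v=\phi^{-1}(\mu).$$
Equation (9) gives $\dot\mu=\beta(\phi(x)-\mu)$. Differentiating the definition of $\mu$ therefore yields
$$R\dot x+(\theta I-\beta R)(x-w)+\phi(x)-\mu=\dot m=-Wx.$$
Multiplying by $x^{\mathrm T}$, we obtain
$$x^{\mathrm T}R\dot x+x^{\mathrm T}Q(x-w)+x^{\mathrm T}\bar Ww+x^{\mathrm T}(\phi(x)-\mu)=0. \tag{10}$$

The function
$$V=\frac12x^{\mathrm T}Rx+\frac1{2\beta}w^{\mathrm T}(Q+\bar W)w+\frac1\beta\sum_i\int_0^{\mu_i}\phi_i^{-1}(t)\,dt$$
lies between two positive multiples of $\|(x,w,\mu)\|^2$. By (10),
$$\dot V=-(x-w)^{\mathrm T}Q(x-w)-w^{\mathrm T}\bar Ww-(x-v)^{\mathrm T}(\phi(x)-\phi(v)).$$
Let $\bar w$ be the mean of the entries of $w$. Then $-\dot V$ dominates a positive multiple of
$$D^2=\|x-w\|^2+\|w-\bar w\mathbf 1\|^2+\|x-v\|^2.$$

The constraint $\mathbf 1^{\mathrm T}m=0$ reads
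$$\sum_i\big[\phi_i(v_i)+\theta w_i+\beta\varrho_i(x_i-w_i)\big]=0.$$
This sum differs from $\sum_ig_i(\bar w)$ by at most a constant times $D$, and $|\sum_ig_i(\bar w)|\ge N|\bar w|$. Hence $|\bar w|$, and with it $\|(x,w,\mu)\|$, is at most a constant times $D$. Thus $\dot V\le-\kappa V$ for some $\kappa>0$. Since $w(0)=0$ and $m$ is linear in $(x,w,\mu)$, the gains are admissible.

**Step 2. Condition (6).** Let $q=m-Rx$. By (9), $\dot q=g(x)-\beta Rx-\beta q$, where $\|g(x)-\beta Rx\|\le M\|x\|$. Let $x_\perp$ be the projection of $x$ onto $\mathbf 1^\perp$. Then $x^{\mathrm T}m\le\|x_\perp\|(\|q\|+\|x\|)$.

Take $V=\frac12x^{\mathrm T}Rx+\frac{\beta}{2M^2}\|q\|^2$ and $p=\beta\|q\|/M$. By (6) and Young's inequality,
$$\dot V\le-\|x\|^2-2M^2\|x_\perp\|^2+M\|x_\perp\|(p+\|x\|)+p\|x\|-p^2\le-\tfrac14(\|x\|^2+p^2).$$
Hence the gains are admissible. ∎

## Appendix B: Proof of Theorem 2

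**Step 1. Part i) for $N\ge n$.** We claim that for each node $i$ there is a set $S_i$ of at least $n$ nodes such that, for all real $x$,
$$\frac{\varrho_i}{|S_i|}\sum_{k\in S_i}(x_i-x_k)^2\le2n^n\mathcal E(x). \tag{11}$$
Grow a tree with $n$ nodes from $i$, each new node being read by its parent. By (1), $\varrho_kd_k\ge\varrho_l$ whenever $l$ reads $k$.

Suppose first that all tree nodes have $d_k<n$. Then they all satisfy $\varrho_k\ge\varrho_in^{1-n}$. Take $S_i$ to be the tree. The Cauchy–Schwarz inequality along each tree path gives (11).

Otherwise, let $v$ be a tree node of least depth with $d_v\ge n$, and let $S_i$ be the set of nodes read by $v$. The ancestors $l$ of $v$ satisfy $\varrho_l\ge\varrho_in^{1-n}$, and also $\varrho_vd_v\ge\varrho_in^{1-n}$. Apply Cauchy–Schwarz along the walk from $i$ through $v$ to $k\in S_i$, which has at most $n$ edges. After averaging over $k$, the last edge contributes $(\varrho_vd_v)^{-1}\sum_{k\in S_i}\varrho_v(x_v-x_k)^2$. This again gives (11).

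From (11) and $x_i^2\le2x_k^2+2(x_i-x_k)^2$,
$$\varrho_ix_i^2\le\frac{2\varrho_i}{n}\|x\|^2+4n^n\mathcal E(x).$$
Use this for the fewer than $n$ nodes with $\varrho_i>1/n$, and use $\varrho_i\le1/n$ for the others. The result is
$$x^{\mathrm T}Rx\le\frac3n\|x\|^2+4n^{n+1}\mathcal E(x).$$
Since $n>3\beta_2$ and $\beta_1\ge4\beta_2n^{n+1}$, condition (5) holds.

**Step 2. Part i) for $N<n$, and part ii).** For $x\perp\mathbf 1$, a path from a largest entry to a smallest entry gives
$$\|x\|^2\le N(\max_i x_i-\min_i x_i)^2\le2N^2\mathcal E(x)/\min_i\varrho_i.$$
Thus $\lambda_2\ge\min_i\varrho_i/(2N^2)$. Some node has $\varrho_i\ge1/N$, and all $d_k<N$, so (1) gives $\min_i\varrho_i\ge N^{-N}$. For $N<n$, condition (6) follows.

On a balanced digraph, $\varrho_i=1/N$. If $N>\beta_2$, then (5) holds. Otherwise $\lambda_2\ge1/(2\beta_2^3)$, and (6) holds.

**Step 3. The networks for part iii).** Suppose that iii) fails along a sequence of gains with $\beta_2\to\infty$. We pass to subsequences freely.

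If $\beta_1$ stays bounded, take the unweighted seven-cycle. In (8), $b$ tends to a nonreal number $b_0$, and the roots satisfy $s/\sqrt{\beta_2}\to\pm\sqrt{-b_0}$. One root eventually has positive real part, a contradiction. So we may assume that $\beta_1\to\infty$.

Let $q$ be the least positive integer with $q^{19q}\ge\beta_1$, and put $r=19q$ and $\ell=20q$. Then $q\to\infty$. Since $19/360>1/20$, eventually $q\le\beta_2/360$, that is,
$$18\ell\le\beta_2. \tag{12}$$
Choose integers $D_1,\ldots,D_r\in[\sqrt q,q]$ with
$$D_1\cdots D_r=(1+o(1))\,\frac{\beta_1\sin(\pi/7)}{70q}. \tag{13}$$
This is possible because, for large $q$, the target lies between $\lceil\sqrt q\rceil^r$ and $q^r$, and increasing one factor by one multiplies the product by at most $1+q^{-1/2}$.

The digraph consists of seven identical modules arranged in a cycle. Each module has core nodes $1,\ldots,q$ and chain nodes $u_1,\ldots,u_r$, connected as follows.

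- Each core node reads the other core nodes and $u_1$.
- Each $u_k$ reads the core nodes $1,\ldots,D_k-1$.
- For $k<r$, node $u_k$ also reads $u_{k+1}$.
- Node $u_r$ also reads core node 1 of the next module.

This digraph is unweighted and strongly connected, and has $7\ell\le\beta_2$ nodes.

By symmetry, $\varrho$ is the same on all modules and sums to $1/7$ on each. Let $\varrho_C$ be its sum over one core. Equation (1) gives
$$\varrho_{u_k}=\frac{\varrho_C}{D_1\cdots D_k},\qquad \varrho_i\ge\frac{\varrho_C}{q+1}\quad\text{for each core node }i. \tag{14}$$
Hence $\varrho_C\to1/7$. By (13), the number $F=\beta_1\varrho_{u_r}$ satisfies
$$F(1-\varsigma)/\ell\to e^{-2\mathrm j\varphi}. \tag{15}$$

**Step 4. Reduction to one module.** We seek a solution of (7) that equals $\varsigma^pv$ on module $p$, where $v\in\mathbb C^\ell$.

Redirect the last edge of a module to its own node 1, counting it as a second edge. Let $W_0$ be the Laplacian of the resulting module, with weight $\beta_1\varrho_i$ on each edge by which $i$ reads. By (1), $W_0$ has zero row and column sums.

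Put $s=\sqrt{\beta_2\ell}\,\sigma$ and $\epsilon=\sqrt{\ell/\beta_2}$. Equation (7) becomes
$$(W_0/\ell+E(\sigma))v=0. \tag{16}$$
Here $E(\sigma)$ has diagonal entries $\sigma(\varrho_i\sigma+\epsilon/\ell)/(1+\epsilon\sigma)$. Its only other nonzero entry is $F(1-\varsigma)/\ell$, in position $(u_r,1)$.

By (12), we may assume that $\epsilon\to\epsilon_0\le18^{-1/2}$. By (15), locally uniformly on $\operatorname{Re}\sigma>0$,
$$\mathbf 1^{\mathrm T}E(\sigma)\mathbf 1\to f(\sigma)=\frac{\sigma(\sigma/7+\epsilon_0)}{1+\epsilon_0\sigma}+e^{-2\mathrm j\varphi}.$$
The function $f$ has a zero with positive real part. If $\epsilon_0=0$, it is $\mathrm j\sqrt7e^{-\mathrm j\varphi}$. If $\epsilon_0>0$, then $f=0$ is equation (8) in the variable $\sigma/\epsilon_0$, with $|b|=7$ and integral gain $\epsilon_0^{-2}\ge18>\beta^\star$, so Lemma 4 applies.

Fix a closed disc in $\operatorname{Re}\sigma>0$ centered at this zero. On the disc, the sum of the moduli of the entries of $E(\sigma)$ is bounded along the sequence.

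**Step 5. Persistence of the unstable root.** Ignore edge directions. By (14), every node of the module is joined to node 1 by at most two edges, each of weight at least $\beta_1\varrho_{u_{r-1}}=D_rF$. Let $W_0'$ be $W_0$ without its first row and column. For $w\in\mathbb C^\ell$ with $w_1=0$, identified with its remaining entries,
$$\tfrac14D_rF\|w\|_\infty^2\le\operatorname{Re}w^*W_0w\le\|w\|_\infty\|W_0'w\|_1.$$
Thus $W_0'/\ell$ is invertible, and its inverse has norm at most $4\ell/(D_rF)\to0$ from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.

Write $v=\mathbf 1+w$ with $w_1=0$. By a Neumann series, the rows of (16) other than the first have a solution $w(\sigma)$ that is holomorphic on the disc and tends to zero uniformly in $\|\cdot\|_\infty$. Since $\mathbf 1^{\mathrm T}W_0=0$, the remaining row is equivalent to
$$\mathbf 1^{\mathrm T}E(\sigma)(\mathbf 1+w(\sigma))=0.$$
The left side converges uniformly to $f$. By Hurwitz's theorem, it eventually has a zero in the disc. This gives an eigenvalue with positive real part, contradicting the choice of the sequence. ∎

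## Appendix C: Proof of Theorem 3

Write $\beta=\beta_2$. Suppose that $\beta\le\beta^\star<17.73$ and that (7) has a solution $x\ne0$ with $s=\mathrm j\omega$, $\omega>0$. Steps 1–4 show that $\beta=\beta^\star$, that the digraph is an equally weighted seven-cycle, and that all $h_i=1$.

This proves i) and ii). Indeed, the limit system is Hurwitz for $\beta\le1$ by Theorem 1, its eigenvalues depend continuously on $\beta$, and zero is never an eigenvalue.

Define
$$\tau=\omega/\beta,\qquad \chi=\arctan\tau,\qquad p_i=\beta\varrho_i/h_i,\qquad \delta_i=\arctan(\tau p_i)-\chi.$$
Then
$$\arg\zeta_i=\frac\pi2+\delta_i,\qquad -\chi<\delta_i<\frac\pi2-\chi,\qquad \sum_{i=1}^Np_i\le\beta. \tag{17}$$

**Step 1. A polygon inequality.** Let $P$ be the convex hull of $0,x_1,\ldots,x_N$ in $\mathbb C$. By (7), $(1+t\zeta_i)x_i\in P$ for small $t>0$.

The origin is interior to $P$. Otherwise, after a rotation, $P$ lies in the closed upper half-plane. Take a nonzero $x_i$ of largest argument. Since $\operatorname{Im}\zeta_i>0$, the point $(1+t\zeta_i)x_i$ has slightly larger argument, which is impossible.

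Relabel the nodes so that $x_1,\ldots,x_n$ are the vertices of $P$ in counterclockwise order, with vertex indices taken cyclically. Let $\gamma_i$ be the signed angle from $x_i$ to the outward normal of the side $[x_i,x_{i+1}]$. Let $\psi_i$ be the signed angle from that normal to $x_{i+1}$. Both lie in $(-\pi/2,\pi/2)$. The numbers $\gamma_i+\psi_i$ are positive and sum to $2\pi$. Also $|x_i|\cos\gamma_i=|x_{i+1}|\cos\psi_i$, so
$$\log\frac{|x_i|}{|x_{i+1}|}=\int_{-\psi_i}^{\gamma_i}\tan t\,dt. \tag{18}$$

The outward normal component of $\zeta_ix_i$ is $|\zeta_ix_i|\sin(\gamma_i-\delta_i)$. It is nonpositive, so $\gamma_i\le\delta_i$. The left sides of (18) sum to zero. Hence, for every $\eta\in(0,\pi/2)$,
$$2\pi=\sum_{i=1}^n\int_{-\psi_i}^{\gamma_i}(1+\cot\eta\tan t)\,dt\le\sum_{i=1}^nG_\eta(\delta_i), \tag{19}$$
where
$$G_\eta(\delta)=\int_{-\pi/2}^{\delta}(1+\cot\eta\tan t)_+\,dt.$$
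This function vanishes for $\delta\le-\eta$. Otherwise it equals $\delta+\eta+\cot\eta\log(\cos\eta/\cos\delta)$.

**Step 2. A scalar estimate.** We have $\tau G_\chi(\delta_i)=H_\tau(\tau p_i)$, where
$$H_\tau(u)=\tau\arctan u+\tfrac12\log(1+u^2)-\log(1+\tau u),\qquad H_\tau'(u)=\frac{(1+\tau^2)u}{(1+u^2)(1+\tau u)}.$$
On $u\ge0$, the derivative first increases and then decreases, with its maximum at some $u\le1$.

Suppose that $u_0\ge1$ satisfies $H_\tau(u_0)/u_0\le H_\tau'(u_0)\le\kappa$. The function $uH_\tau'-H_\tau$ starts at zero, increases and then decreases, so it is nonnegative on $[0,u_0]$. Thus $H_\tau(u)/u$ is nondecreasing there. Beyond $u_0$ we have $H_\tau'\le\kappa$. Consequently $H_\tau(u)\le\kappa u$ for all $u\ge0$.

We use three test points, with values rounded to four decimals.

| $\tau$ | $u_0$ | $H_\tau(u_0)/u_0$ | $H_\tau'(u_0)$ | $\kappa$ |
|---|---|---|---|---|
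| 0 | 1.95 | 0.4023 | 0.4060 | 0.410 |
| 0.2 | 1.61 | 0.3498 | 0.3526 | 0.354 |
| 0.54 | 1.37 | 0.3521 | 0.3535 | 0.354 |

Since $H_\tau(u)$ is convex in $\tau$, it follows that
$$H_\tau(u)\le\big(0.354+0.056(1-5\tau)_+\big)u\qquad(0\le\tau\le0.54). \tag{20}$$
Note that $0.354\cdot17.73<2\pi$.

**Step 3. Exclusion of three frequency ranges.**

*Case $0.2\le\tau\le0.54$.* Inequality (19) with $\eta=\chi$, together with (17) and (20), gives $2\pi\le0.354\beta$. This is false.

*Case $\tau<0.2$.* We first bound the number of vertices. By (20) and $\tau(1-5\tau)\le0.05$,
$$S:=\sum_{i=1}^nH_\tau(\tau p_i)\le2\pi\tau+0.05<1.31.$$
The integral in (18) is at most $H_\tau(\tau p_i)$, which is nonnegative. So every vertex has modulus at least $e^{-S}\max_k|x_k|$.

For every node, (7) implies
$$(\operatorname{Re}\zeta_i)|x_i|\le\beta_1\varrho_i\sum_ka_{ik}(|x_k|-|x_i|),\qquad \operatorname{Re}\zeta_i=\frac{\omega^2(h_i-\beta\varrho_i)}{\omega^2+\beta^2}.$$
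The right sides of these inequalities sum to zero by (1). Therefore
$$\sum_{i=1}^N|x_i|\le\sum_{i=1}^Nh_i|x_i|\le\beta\sum_{i=1}^N\varrho_i|x_i|\le\beta\max_k|x_k|.$$
It follows that $n\le\beta e^S<66$.

Now apply (19) with $\tan\eta=\tau+\varepsilon$, and multiply it by $\tan\eta$. In each resulting integral, the interval $[-\eta,-\chi]$ contributes
$$\int_\chi^\eta(\tan\eta-\tan t)\,dt\le\varepsilon^2/2.$$
The interval $[-\chi,\delta_i]$ contributes $H_\tau(\tau p_i)+\varepsilon\arctan(\tau p_i)$. Since $n\le65$ and $\sum_i\tau p_i<3.55$, we obtain
$$2\pi\varepsilon\le0.05+3.55\varepsilon+32.5\varepsilon^2.$$
At $\varepsilon=0.04$, the left side exceeds $0.251$ and the right side is $0.244$, a contradiction.

*Case $\tau\ge1/0.54$.* Take $\eta=\pi/2-\chi<1/2$. A vertex with $G_\eta(\delta_i)>0$ has $\delta_i=\eta(1-2v)$ for some $v\in(0,1)$. Then $p_i=\tan\eta/\tan(2\eta v)$. Using $\tan t+\tan\eta\le(t+\eta)\sec^2\eta$ on $[-\eta,\eta]$, we find
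$$\frac{G_\eta(\delta_i)}{p_i}\le\frac{2\eta^2}{\sin^2\eta}(1-v)^2\tan v\le2.176\,(1-v)^2\tan v.$$
For $v\le1/2$, convexity of the tangent gives $(1-v)^2\tan v\le\frac8{27}\tan\frac12<0.162$. On $[1/2,1)$ this function decreases, because $\sin2v>1-v$. Hence $G_\eta(\delta_i)\le0.354p_i$ at every vertex. Inequality (19) again gives the false conclusion $2\pi\le0.354\beta$.

**Step 4. The range $0.54<\tau<1/0.54$.** Take $\eta=\pi/7$ and write $G=G_\eta$. We use the identity
$$p_i=\frac{\tan(\delta_i+\chi)}{\tan\chi}=\frac{\sin(2\chi+\delta_i)+\sin\delta_i}{\sin(2\chi+\delta_i)-\sin\delta_i}. \tag{21}$$

*Vertices with $\delta_i\ge0$.* By (21), $p_i\ge K(\delta_i)$, where $K(\delta)=(1+\sin\delta)/(1-\sin\delta)$. Consider
$$\nu(\delta)=\frac{K'(\delta)}{G'(\delta)}=\frac{2K(\delta)\sin\eta}{\sin(\delta+\eta)}.$$
Its logarithmic derivative $2\sec\delta-\cot(\delta+\eta)$ is strictly increasing on $[0,\pi/2)$, and $\nu(0)=2<\nu(\eta)$. So for any $\delta_0\in[\eta,\pi/2)$, we have $\nu<\nu(\delta_0)$ to the left of $\delta_0$ and $\nu>\nu(\delta_0)$ to the right. Thus $K-\nu(\delta_0)G$ has its unique minimum on $[0,\pi/2)$ at $\delta_0$.

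Taking $\delta_0=\pi/7$ and $\delta_0=\pi/6$ gives
$$p_i\ge\nu_1G(\delta_i)+\alpha_1,\qquad p_i\ge\nu_2G(\delta_i)-\alpha_2. \tag{22}$$
Here $\nu_1\approx2.8112$, $\nu_2\approx3.1508$, and $\alpha_2=\nu_2G(\pi/6)-3\approx0.3226$. Since $G(\pi/7)=2\pi/7$,
$$7\alpha_1=\beta^\star-2\pi\nu_1\in(0.066,\,0.067). \tag{23}$$

*Vertices with $-\eta<\delta_i<0$.* Put $\chi_1=\arctan0.54$. Since $\chi_1<\chi<\pi/2-\chi_1$, we have $\sin(2\chi+\delta_i)\ge\sin(2\chi_1+\delta_i)$. By (21),
$$p_i\ge\frac{\tan(\delta_i+\chi_1)}{0.54}\ge\frac{\delta_i+\chi_1}{0.54}\ge0.085+1.85(\delta_i+\eta).$$
By convexity, $G(\delta_i)\le(\delta_i+\eta)G(0)/\eta\le0.52(\delta_i+\eta)$. Hence
$$p_i>\nu_1G(\delta_i)+7\alpha_1. \tag{24}$$

*Vertices with $\delta_i\le-\eta$.* These satisfy $p_i>0=G(\delta_i)$.

We now sum over the vertices. If some vertex has $-\eta<\delta_i<0$, then (19) and (22)–(24) give $\beta>\beta^\star$. So no such vertex exists.

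If at most six vertices have $\delta_i\ge0$, then (19) and the second inequality of (22) give $\beta\ge2\pi\nu_2-6\alpha_2>17.8$. So at least seven vertices have $\delta_i\ge0$, and
$$\beta\ge\sum_{i=1}^Np_i\ge2\pi\nu_1+7\alpha_1=\beta^\star.$$

Equality must hold throughout. There are therefore exactly seven vertices with $\delta_i\ge0$, each with $\delta_i=\pi/7$ and $p_i=K(\pi/7)$. There are no other nodes, because every $p_i$ is positive. The equality $\sum_ip_i=\beta$ forces $h_i=1$, and hence $\varrho_i=1/7$.

Equality in (19) forces $\gamma_i=\delta_i$. By (7), node $i$ can then read only nodes on the side $[x_i,x_{i+1}]$, that is, only node $i+1$. Finally, (1) shows that the seven weights are equal.

**Step 5. Part iii).** By symmetry, $d(t)=1/\xi_i^i(t)$ does not depend on $i$, and it tends to 7 exponentially. The Fourier coefficients $Y=\sum_i\varsigma^{-i}y_i^r$ and $Z=\sum_i\varsigma^{-i}z_i$ satisfy
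$$\dot Y=-(d(t)+b)Y-\beta Z,\qquad \dot Z=bY,\qquad b=7e^{-2\mathrm j\varphi}.$$
By Lemmas 2 and 4, this system has a basis of solutions
$$X_\pm(t)=e^{s_\pm t}\big((e^{\mathrm j\varphi}\sigma_\pm,\,1)^{\mathrm T}+o(1)\big).$$

Put $U=e^{-\mathrm j\varphi}Y\bar Z$ and $J=\operatorname{Im}U$. Along any nonzero solution,
$$\dot J+(d(t)+7\cos2\varphi)J=\sin\varphi\,\big(7|Y|^2+\beta|Z|^2+14\cos\varphi\operatorname{Re}U\big)>0,$$
because $\beta>7$. Our solution has $Y(0)\ne0$ and $Z(0)=0$, so $J(t)>0$ for all $t>0$.

Along a nonzero multiple of $X_-$, however, $J$ is eventually negative, since $\operatorname{Im}\sigma_-<0$. Our solution therefore has a nonzero component along $X_+$. As $\operatorname{Re}s_+\ge0>\operatorname{Re}s_-$, the coefficient $Y$ does not tend to zero. Hence $y^r$ does not converge to the optimum $y^\star\mathbf 1=0$. ∎
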